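\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=2cm]{geometry}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\title{A Quadratic Matrix-Vector Lower Bound for Dominant Eigenvalues of Non-Hermitian Dual Quaternion Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a factor smaller than two, the worst-case number of matrix-vector products needed to compute one dominant eigenvalue of a large non-Hermitian dual quaternion matrix (DQM) whose standard part has a semisimple dominant eigenvalue. Yang, Qi and Cui showed that such an eigenvalue exists, and that the power method finds it under a stronger assumption. We show that removing the stronger assumption has a quadratic price. Let $r$ be the dimension of the Krylov space that the dominant block of the dual part generates from the starting vector. It is at most the dominant multiplicity, and it equals one under the stronger assumption. Let $\rho<1$ bound the subdominant part relative to the dominant eigenvalue, and put $L=\log(1/\delta)/\log(1/\rho)$. For fixed $r$, $\rho$ and conditioning, and unrestricted order, every adaptive randomized algorithm that multiplies by the matrix, but not by its conjugate transpose, needs $\frac12r(r+3)L-O(\log L)$ products with quaternion vectors to reach accuracy $\delta$. A restarted power method needs at most $r(r+1)L+O(\log L)$, and it attains the lower bound on a subclass that contains the hard matrices. For $r=1$ the two bounds agree, and no algorithm of this kind improves on the linear rate of the power method.
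\end{abstract}

\section{Introduction}

Dual quaternions describe rigid motions, and matrices with dual quaternion entries appear in multi-agent formation control. When the agents sense each other along a directed graph, these matrices are non-Hermitian \cite{QCO}. A Hermitian DQM of order $n$ has $n$ eigenvalues \cite{QL}, and the power method \cite{CQ}, its variants \cite{CZ} and the supplement matrix method \cite{QC24} are available to compute them. In contrast, Qi and Cui \cite{QC23} showed that a non-Hermitian dual matrix can have infinitely many eigenvalues, or none.

Recently, Yang, Qi and Cui \cite{YQC} studied the power method for a non-Hermitian DQM $\hat A=A_s+A_d\epsilon$. They proved that a dominant eigenvalue exists when the dominant eigenvalue $\lambda_{1s}$ of $A_s$ is semisimple (Assumption~\ref{as1} below). Under the stronger Assumption~\ref{as2}, they proved that the error after $k$ iterations is at most $|\lambda_{2s}/\lambda_{1s}|^k$ times a polynomial in $k$. They noted that the exponent is $2k$ for Hermitian DQMs, and they proposed as future work the design of methods that do not need Assumption~\ref{as2}. This raises two questions. Can another algorithm achieve a better rate? And what does it cost to give up Assumption~\ref{as2}?

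For ordinary matrices, such questions are studied by counting matrix-vector products. Simchowitz, El Alaoui and Recht \cite{SER} proved a lower bound proportional to $r$ for finding $r$ leading eigenvectors of a symmetric matrix. Chen and Zhang \cite{KZ} gave a lower bound for the leading eigenvector of a nonsymmetric matrix. Derezi\'nski, Epperly and Meyer \cite{DEM} and Chen et al.\ \cite{CEMMU} obtained tight bounds for linear systems, including bounds for algorithms without access to the transpose. However, these results concern ordinary matrices, and none of them gives a cost that is quadratic in a multiplicity. We know of no earlier published lower bound for non-Hermitian dual matrices.

In this paper, we answer both questions for algorithms that access $\hat A$ through queries $x\mapsto\hat Ax$, where $x$ is a quaternion vector. We divide the matrices satisfying Assumption~\ref{as1}, together with their starting vectors, into classes $\cC(r,\rho,\kappa)$. Here $\rho$ bounds the subdominant part, $\kappa$ bounds the conditioning, and the \emph{grade} $r$ is at most the multiplicity of $\lambda_{1s}$. Let $q(\delta)$ be the number of queries needed on this class, in the worst case over all orders $n$, to find one dominant eigenvalue with accuracy $\delta$. With $L=\log(1/\delta)/\log(1/\rho)$, we prove that for fixed $r\ge1$, $0<\rho<1$ and $\kappa>1$,
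\begin{equation}\label{eq:main}
\frac{r(r+3)}{2}\,L-O(\log L)\ \le\ q(\delta)\ \le\ r(r+1)\,L+O(\log L)\qquad(\delta\to0).
\end{equation}
The lower bound allows randomization and arbitrary computation between queries, and the algorithm may choose which dominant eigenvalue to return. Assumption~\ref{as2} implies $r=1$. Both sides of \eqref{eq:main} are then $2L$ to leading order, which is the cost of the power method, so its rate is optimal. Under Assumption~\ref{as1} alone, linear convergence remains possible, but the cost grows like $r^2$. This growth comes entirely from the dual part, since $\lambda_{1s}$ can be found with $L+O(1)$ queries for every $r$. We also show that the constant $r(r+3)/2$ is exact on a subclass that contains our hard matrices. For $r\ge2$ we do not determine the exact constant on the whole class, and we do not treat products with $\hat A^*$.

The mechanism is as follows. The dominant block of the Jordan-like form of \cite{YQC} is $\lambda_{1s}I+H\epsilon$. If $H$ is close to a Jordan block, its columns are needed with accuracies $\delta^r,\delta^{r-1},\dots,\delta$. Since $A_s$ acts as a scalar on the dominant eigenspace, work spent on one column does not serve the others, and the exponents add up. Two points require proof. An algorithm may mix all directions in each query, and we show that a query nevertheless reduces a certain volume by at most a factor of about $\rho$. An algorithm may also pursue a single eigenvalue, and we show that it cannot locate one without learning about every direction. Tracking a determinant along the queries, and truncating a likelihood ratio at the first unusually informative query, are ideas from \cite{SER}. The use of a hidden Haar matrix follows \cite{DEM}.

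The paper is organized as follows. Section~2 collects facts on quaternion matrices and defines the classes and the query model. Section~3 constructs the hard matrices and proves the lower bound. Section~4 gives the restarted power method and the upper bounds. Section~5 concludes the paper.

\section{Preliminaries}

As in \cite{YQC}, $\Q$ denotes the quaternions, and a DQM is $\hat A=A_s+A_d\epsilon$ with $A_s,A_d\in\Q^{n\times n}$ and $\epsilon^2=0$. Subspaces are right subspaces, eigenvalues are right eigenvalues, and $\|\cdot\|$ is the $2$-norm. We write $(X\ Y)$ and $(X;Y)$ for blocks placed side by side and on top of each other. We refer to \cite{Zhang} for the basic theory of quaternion matrices.

\subsection{Quaternion matrices}

Let $\pi_X$ be the orthogonal projector onto the column span of $X$, and let $\pi_X^\perp=I-\pi_X$. For $X\in\Q^{m\times\ell}$ with $\ell\le m$, let $\vol(X)$ be the product of its $\ell$ singular values. Passing to complex adjoint matrices shows that
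\[
\vol(X\ Y)=\vol(X)\vol(\pi_X^\perp Y),\qquad \vol(XD)=\vol(X)\vol(D)\quad\text{for square }D,
\]
and that $X^*X\preceq Y^*Y$ implies $\vol(X)\le\vol(Y)$.

A row $g\in\Q^{1\times m}$ is \emph{standard Gaussian} if its $4m$ real coordinates are independent $N(0,1)$ variables. The law of $gY$ depends only on $Y^*Y$. If $Y$ has full column rank, $gY$ has a density bounded by $\vol(Y)^{-4}$. Now let the columns of $Y=(y_1\ \cdots\ y_k)$ be chosen adaptively, each as a function of the values $gy_i$ read before. Conditioning on one value at a time gives two standard facts.
\begin{itemize}
\item[(G1)] Given the values read, $g$ is distributed as $g\pi_Y+g'\pi_Y^\perp$, where $g\pi_Y$ is known and $g'$ is a new standard Gaussian row.
\item[(G2)] At a sequence of values for which $Y$ has full column rank, the density of the values read equals the density of $gY$ for that fixed matrix $Y$.
\end{itemize}

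Let $J$ be the $r\times r$ matrix with $Je_1=0$ and $Je_j=e_{j-1}$ for $j\geq2$. For $h\in\Q^{1\times r}$, $\zeta\in\Q$ and $\eta>0$, define
\begin{gather*}
C(h)=J+e_rh,\qquad w(\zeta)=(1,\zeta,\dots,\zeta^{r-1})^\top,\\
\cZ(h)=\{\zeta\in\Q:\ \zeta^r=hw(\zeta)\},\qquad W_\eta=\diag(\eta^r,\eta^{r-1},\dots,\eta).
\end{gather*}
Every $\zeta\in\cZ(h)$ satisfies $|\zeta|\le1+r\|h\|$. The matrix $C(hW_\eta)$ is similar to $\eta C(h)$ through $\diag(1,\eta,\dots,\eta^{r-1})$. The following facts are classical.

\begin{lemma}\label{lem:comp}
\textup{(i)} The eigenvalues of $C(h)$ are the quaternions similar to elements of $\cZ(h)$.

\textup{(ii)} The vectors $C(h)^{j-1}e_r$, $1\le j\le r$, form a basis, and $C(h)^re_r=\sum_{j=1}^rC(h)^{j-1}e_rh_j$.

\textup{(iii)} Let $D,D'$ be $r\times r$ matrices of bounded norm over $\F=\mathbb C$ or $\F=\Q$. Every eigenvalue of $D'$ in $\F$ is within $O(\|D-D'\|^{1/r})$ of an eigenvalue of $D$ in $\F$.
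\end{lemma}
\begin{proof}
The equation $C(h)x=x\mu$ with $x\ne0$ holds exactly when $x_1\neq0$, $x=w(\zeta)x_1$ and $\zeta=x_1\mu x_1^{-1}\in\cZ(h)$. This gives (i). Part (ii) follows by iterating $e_{j-1}=C(h)e_j-e_rh_j$, where $e_0=0$.

For (iii), use the Schur form to make $D$ upper triangular. Let $D'x=x\mu$ with $\|x\|=1$, and let $\Delta$ be the distance from $\mu$ to the set of eigenvalues of $D$. Since $|D_{ii}x_i-x_i\mu|\ge\Delta|x_i|$, we have $\Delta|x_i|\le\|D\|\sum_{j>i}|x_j|+\|D-D'\|$. Back substitution yields $\Delta^r=O(\|D-D'\|)$.
\end{proof}

\subsection{The dominant block of a DQM}

We restate the two assumptions of \cite{YQC}, writing $\lambda$ for $\lambda_{1s}$ and excluding $\lambda=0$. A standard eigenvalue is a complex eigenvalue with nonnegative imaginary part.

\begin{assumption}\label{as1}
$A_s$ has a standard eigenvalue $\lambda\ne0$ of larger modulus than all its other standard eigenvalues, and the algebraic and geometric multiplicities of $\lambda$ are both $n_1$.
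\end{assumption}

\begin{assumption}\label{as2}
Assumption~\ref{as1} holds. Moreover, either $n_1=1$, or $\hat A$ has an eigenvalue $\lambda+\mu\epsilon$ with $\lambda,\mu\in\mathbb R$ and with $n_1$ eigenvectors whose standard parts are linearly independent.
\end{assumption}

Under Assumption~\ref{as1}, we can write
\begin{equation}\label{eq:P}
A_s=P\diag(\lambda I_{n_1},T)P^{-1},
\end{equation}
where $\lambda$ is not an eigenvalue of $T$. Let $\F=\Q$ if $\lambda$ is real, and $\F=\mathbb C$ otherwise. The map $\Psi x=A_sx-x\lambda$ is $\F$-linear. In the coordinates $x=P(y;z)$, it acts invertibly on $z$. It annihilates $y$ if $\lambda$ is real. Otherwise it sends $y=y'+y''\jj$, with $y',y''$ complex, to $(\lambda-\bar\lambda)y''\jj$. Hence $\Q^n=E\oplus\operatorname{range}\Psi$, where $E=\ker\Psi$. The corresponding projector $\Pi$ onto $E$ has norm at most $\|P\|\|P^{-1}\|$. Define
\[
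H=\Pi A_d|_E .
\]
This is the classical first-order reduction at a semisimple eigenvalue \cite{Kato}. For real $\lambda$, it is represented by the block $H_1$ of the Jordan-like form \cite[Theorem~3.3]{YQC}.

\begin{lemma}\label{lem:H}
For $\mu\in\F$, $\lambda+\mu\epsilon$ is an eigenvalue of $\hat A$ if and only if $\mu$ is an eigenvalue of $H$.
\end{lemma}
\begin{proof}
The eigenvalue equation asks for $0\ne x_s\in E$ and $x_d$ with $\Psi x_d=x_s\mu-A_dx_s$. Such an $x_d$ exists exactly when $\Pi$ annihilates the right-hand side, that is, when $Hx_s=x_s\mu$.
\end{proof}

Let $v\in\Q^n$ be a starting vector with $u=\Pi v\ne0$. Its \emph{grade} $r$ is the dimension of the $\F$-span of $u,Hu,H^2u,\dots$. Thus $r\le n_1$, and there is a unique $p\in\F^{1\times r}$ with
\begin{equation}\label{eq:p}
H^ru=\sum_{j=1}^rH^{j-1}u\,p_j .
\end{equation}
By Lemma~\ref{lem:comp}(ii), $C(p)$ represents $H$ on this span. Under Assumption~\ref{as2}, either $E$ has dimension one or $H$ is a real scalar, so $r=1$.

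\subsection{The query model}

\begin{definition}\label{def:class}
Let $r\ge1$, $0<\rho<1$ and $\kappa>1$. The class $\cC(r,\rho,\kappa)$ consists of the pairs $(\hat A,v)$, of any order, such that $\hat A$ satisfies Assumption~\ref{as1}, $v$ is a unit vector of grade $r$, and
\begin{itemize}
\item[\textup{(a)}] \eqref{eq:P} holds with $\|T\|\le\rho|\lambda|$ and $\|P\|\|P^{-1}\|\le\kappa$;
\item[\textup{(b)}] $\|A_d\|\le\kappa$, $\kappa^{-1}\le|\lambda|\le\kappa$, and $\lambda$ is real or $\operatorname{Im}\lambda\ge\kappa^{-1}$;
\item[\textup{(c)}] $\|\sum_{j=1}^rH^{j-1}u\,t_j\|\ge\kappa^{-1}\|t\|$ for all $t\in\F^r$.
\end{itemize}
For $0<\eta\le1$, the subclass $\cC_\eta(r,\rho,\kappa)$ consists of the pairs with $\lambda=1$, $n_1=r$ and $\|pW_\eta^{-1}\|\le1$.
\end{definition}

Conditions (a)--(c) only make Assumption~\ref{as1} quantitative. If that assumption holds, $\Pi v\ne0$ and $|\lambda_{2s}/\lambda|<\rho<1$, then they hold for some $\kappa$, as one sees by rescaling the Jordan basis. In the subclass, the eigenvalues of $H$ form a cluster of radius $O(\eta)$ around zero.

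An algorithm receives $v$, the parameters of the class and an accuracy $\delta$. A \emph{query} sends $x\in\Q^n$ and returns $\hat Ax$, that is, both $A_sx$ and $A_dx$. A product with a dual quaternion vector takes two queries, since $\hat A(x_s+x_d\epsilon)=\hat Ax_s+(\hat Ax_d)\epsilon$. The queries and the output are arbitrary measurable functions of the earlier answers and of a random seed, and arithmetic is exact. The output $\tilde\lambda+\tilde\mu\epsilon$ is \emph{$\delta$-accurate} if $\hat A$ has an eigenvalue $\lambda+\mu\epsilon$ with $|\tilde\lambda-\lambda|\le\delta$ and $|\tilde\mu-\mu|\le\delta$. The number $q(\delta)$ in \eqref{eq:main} is the least number of queries that gives a $\delta$-accurate output with probability at least $2/3$ on every pair in $\cC(r,\rho,\kappa)$.

From now on $r,\rho,\kappa$ are fixed, $\delta=\rho^L$, and $L$ is sufficiently large. Implied constants depend only on $r,\rho,\kappa$, and $o(1)$ refers to $L\to\infty$.

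\section{The lower bound for non-Hermitian dual quaternion matrices}

\subsection{The hard matrices}

Set
\[
N=\lceil L^5\rceil,\qquad \sigma=1/N,\qquad \rho_0=\rho(1-1/L),\qquad \eta=L\delta,\qquad W=W_\eta .
\]
Let $U$ be a Haar distributed $N\times N$ quaternion unitary matrix. Independently, let $g=(a\ g_s\ g_d)$ be a standard Gaussian row with blocks of lengths $r,N,N$, and put $c_s=\sigma g_s$ and $c_d=\sigma g_d$. Let $(B\ b)$ be $L^{-1}$ times the first $r+1$ columns of $I_N$, where $b$ is a single column. Define
\begin{gather*}
T_0=\rho_0U,\qquad G=(I-T_0)^{-1},\qquad F=GB,\qquad f=Gb,\qquad Z=fe_1^\top-GFJ,\\
o_s=c_sF,\qquad o_d=aW-c_dF-c_sZ .
\end{gather*}
Note that $Ze_1=f$, and that $F,f,Z$ have norm $O(1/L)$. The hard pair has order $r+N$ and is given by
\begin{equation}\label{eq:hard}
A_s=\begin{pmatrix}I-e_ro_s&e_rc_s\\B&T_0\end{pmatrix},\qquad
A_d=\begin{pmatrix}J+e_ro_d&e_rc_d\\be_1^\top&0\end{pmatrix},\qquad
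v=\begin{pmatrix}e_r\\0\end{pmatrix}.
\end{equation}
Fix $M_0=M_0(r)$ with $\Pr(\|a\|>M_0)\le1/20$. Let $\mathcal G$ be the event that $\|a\|\le M_0$ and $\|c_s\|,\|c_d\|\le1/L$. Since $\mathbb E\|c_s\|^2=\mathbb E\|c_d\|^2=4/N$, we have $\Pr(\mathcal G)\ge9/10$. On $\mathcal G$ we also have $\|o_s\|,\|o_d\|\le1$.

\begin{lemma}\label{lem:hard}
On $\mathcal G$, the pair \eqref{eq:hard} belongs to $\cC_{L^2\delta}(r,\rho,\kappa)$. Moreover, $H$ is represented by $C(\omega aW)$ for a quaternion $\omega=1+O(L^{-2})$.
\end{lemma}
\begin{proof}
Let $V=(I;F)$ and $T=T_0-Fe_rc_s$. Then $\|T\|\le\rho_0+O(L^{-2})\le\rho$. Direct multiplication gives $A_sV=V$, and it gives \eqref{eq:P} with $\lambda=1$, $n_1=r$ and
\[
P=\begin{pmatrix}I&0\\F&I\end{pmatrix}\begin{pmatrix}I&-e_rc_s(I-T)^{-1}\\0&I\end{pmatrix}=I+O(1/L).
\]
Also $\|A_d\|\le1+o(1)$. Hence (a) and (b) hold.

Put $\nu=c_sGFe_r=O(L^{-2})$, $\omega=(1+\nu)^{-1}$ and $h=\omega aW$. Using $(I-T_0)G=I$ and $aW-\nu h=h$, we obtain
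\begin{align*}
A_dV+(A_s-I)\begin{pmatrix}0\\Z-GFe_rh\end{pmatrix}&=\begin{pmatrix}J+e_r(aW-\nu h)\\FJ+Fe_rh\end{pmatrix}=VC(h),\\
Ve_r+(A_s-I)\begin{pmatrix}0\\GFe_r\end{pmatrix}&=v(1+\nu).
\end{align*}
Applying $\Pi$, which annihilates the range of $A_s-I$, gives $HV=VC(h)$ and $u=Ve_r\omega$. Therefore
\[
(u\ \ Hu\ \cdots\ H^{r-1}u)=(e_r\ e_{r-1}\ \cdots\ e_1)+o(1),
\]
with the coordinate vectors taken in $\Q^{r+N}$. So the grade is $r$ and (c) holds. By Lemma~\ref{lem:comp}(ii), $p_j=\omega^{-1}h_j\omega$. Thus $\|pW_{L\eta}^{-1}\|\le|\omega|M_0/L\le1$. This completes the proof.
\end{proof}

Consider an algorithm that makes $q=O(L)$ queries, and fix its seed. We give it $o_s$ and $o_d$ for free. The answer to a query $(x';x'')$ can then be computed from $Ux''$, $c_sx''$ and $c_dx''$. By linearity and the Gram--Schmidt process, we may therefore assume that the algorithm chooses orthonormal vectors $x_1,\dots,x_q\in\Q^N$ and receives $Ux_j$, $c_sx_j$ and $c_dx_j$. We extend its rule so that $x_j$ is defined for all values of $o_s$, $o_d$ and the earlier scalar answers. Write $X_j=(x_1\ \cdots\ x_j)$.

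\subsection{The effect of one query}

Let $\mathcal V_j$ be the span of the columns of $B$, $b$, $X_j$ and $UX_{j-1}$. We call step $j$ \emph{good} if $\|\pi_{\mathcal V_j}Ux_j\|\le1/L$. The next lemma says that a good step brings the queried subspace closer to $(F\ f)$ by essentially no more than a factor $\rho$ in volume.

\begin{lemma}\label{lem:vol}
If steps $1,\dots,k$ are good, where $0\le k\le q$, then
\[
\vol\big(\pi_{X_k}^\perp(F\ f)\big)=\Omega\big(L^{-r-1}\rho^{k}\big).
\]
\end{lemma}
\begin{proof}
Let $\Gamma_0=I$ and
\[
\Gamma_j=I-(I-T_0)X_j\big(I-X_j^*T_0X_j\big)^{-1}X_j^* .
\]
This is the projector onto the orthogonal complement of $X_j$ along the span of $(I-T_0)X_j$, and $\|\Gamma_j\|\le2/(1-\rho)$. Put $R_j=\Gamma_j(B\ b)$. Then $\vol(R_0)=L^{-r-1}$.

Fix $j\le k$, and write $x=x_j$ and $z=\Gamma_{j-1}(I-T_0)x$. Let $y$ be the unit vector in the direction of $\pi_{\mathcal V_j}^\perp Ux$. Then $Ux=y+O(1/L)$, $x^*y=0$, and $\Gamma_{j-1}$ fixes both $x$ and $y$. Hence $z=x-\rho_0y+O(1/L)$ and $x^*z=1+O(1/L)$. We have
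\[
\Gamma_j=\big(I-z(x^*z)^{-1}x^*\big)\Gamma_{j-1},
\]
because the right-hand side fixes the vectors orthogonal to $X_j$ and annihilates $(I-T_0)X_j$. Consequently,
\[
R_j=\big(D+O(1/L)\big)R_{j-1},\qquad D=I-xx^*+\rho_0yx^* .
\]
For $t\in\mathcal V_j$, orthogonality to $y$ gives
\[
\|Dt\|^2=\|t\|^2-(1-\rho_0^2)|x^*t|^2\ge\rho_0^2\|t\|^2 .
\]
The columns of $R_{j-1}$ lie in $\mathcal V_j$. On their span, all singular values of $D$ but one equal $1$, and the remaining one is at least $\rho_0$. The term $O(1/L)$ changes each of these $r+1$ singular values by $O(1/L)$. Thus
\[
\vol(R_j)\ge\big(1-O(1/L)\big)\,\rho\,\vol(R_{j-1}).
\]
As $k=O(L)$, it follows that $\vol(R_k)=\Omega(L^{-r-1}\rho^k)$. Finally, $\Gamma_k(I-T_0)X_k=0$ implies
\[
R_k=\Gamma_k(I-T_0)\,\pi_{X_k}^\perp(F\ f),
\]
and $\|\Gamma_k(I-T_0)\|=O(1)$. This completes the proof.
\end{proof}

Given $U$, everything else that the algorithm learns is a linear measurement of $g$. After the queries $X=X_k$, the measured columns are those of
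\begin{equation}\label{eq:cols}
\sigma\begin{pmatrix}0\\X\\0\end{pmatrix},\qquad
\sigma\begin{pmatrix}0\\0\\X\end{pmatrix},\qquad
\sigma\begin{pmatrix}0\\F\\0\end{pmatrix},\qquad
\begin{pmatrix}W\\-\sigma Z\\-\sigma F\end{pmatrix}.
\end{equation}
They produce $c_sX$, $c_dX$, $o_s$ and $o_d$, respectively. If we orthogonalize each block against the preceding ones, the last two blocks become
\begin{equation}\label{eq:orth}
\sigma\begin{pmatrix}0\\\tilde F\\0\end{pmatrix}\quad\text{and}\quad
\mathcal Y=\begin{pmatrix}W\\-\sigma\tilde Z\\-\sigma\tilde F\end{pmatrix},\qquad\text{where}\quad \tilde F=\pi_X^\perp F,\quad \tilde Z=\pi_{(X\ F)}^\perp Z .
\end{equation}
The rows $o_s$ and $o_d$ carry information about $U$. The following lemma shows that this information is not enough to produce a step that is not good.

\begin{lemma}\label{lem:good}
The probability that $\mathcal G$ holds and some step $j\le q$ is not good is $o(1)$.
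\end{lemma}
\begin{proof}
Fix $j$, and write $o=(o_s,o_d)$ and $\alpha=(c_sX_{j-1},c_dX_{j-1})$. The vectors $x_1,\dots,x_j$ are functions of $(U,o,\alpha)$. Let $\mathcal B_j$ be the set of triples $(U,o,\alpha)$ for which $j$ is the first step that is not good.

First, freeze $(o,\alpha)$ at an arbitrary value and let $U$ be Haar distributed. Each $x_i$ then depends on $U$ only through $UX_{i-1}$. By the invariance of Haar measure, given $UX_{j-1}$, the vector $Ux_j$ is uniform on the unit sphere of the orthogonal complement of $UX_{j-1}$. This complement has real dimension $m\ge2N$, and the part of $\mathcal V_j$ inside it has real dimension $\ell=O(L)$. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $t$ in modulus with probability at most $2e^{-mt^2/2}$ \cite[Lemma~2.2]{Ball}. A union bound over $\ell$ coordinates gives
\begin{equation}\label{eq:null}
\Pr\nolimits_U\big((U,o,\alpha)\in\mathcal B_j\big)\le2\ell\exp\big(-m/(2\ell L^2)\big)=e^{-\Omega(L^2)} .
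\end{equation}

Next, we bound the true conditional density of $(o,\alpha)$ given $U$ at a point of $\mathcal B_j$. Apply Lemma~\ref{lem:vol} with $k=j-1$. Since $\|f\|\le1$, it gives $\vol(\tilde F)\ge e^{-O(L)}$. Also $\vol(\mathcal Y)\ge\vol(W)\ge e^{-O(L)}$. In particular, the columns \eqref{eq:cols} are independent, and by (G2) we may compute the density as if they were fixed. The first two blocks contribute the density $\phi(\alpha)$ of independent Gaussian entries of scale $\sigma$, which does not depend on $U$. By \eqref{eq:orth}, the conditional density of $o$ given $\alpha$ is at most
\[
\vol(\sigma\tilde F)^{-4}\vol(\mathcal Y)^{-4}\le e^{O(L)} .
\]
On $\mathcal G$, the variable $o$ lies in a set of volume $O(1)$. Fubini's theorem and \eqref{eq:null} yield
\[
\Pr(\mathcal G\cap\mathcal B_j)\le e^{O(L)}\int_{\|o_s\|,\|o_d\|\le1}\int\phi(\alpha)\Pr\nolimits_U\big((U,o,\alpha)\in\mathcal B_j\big)\,d\alpha\,do\le e^{O(L)-\Omega(L^2)} .
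\]
Summing over $j\le q$ completes the proof.
\end{proof}

\subsection{Locating a single root}

Whether a given $\zeta$ belongs to $\cZ(a)$ can be checked with the single measurement $aw(\zeta)$. We now show that \emph{finding} an element of $\cZ(a)$ requires information about all directions of $a$.

Let $g\in\Q^{1\times m}$ be standard Gaussian, and let $a$ consist of its first $r$ entries. A \emph{scheme} chooses columns $y_1,\dots,y_k\in\Q^m$ adaptively, reads the values $gy_t$, and outputs a compact set $S\subset\Q$. Zero columns are allowed, so a scheme can halt early. Let $\cI_t$ be the leading $r\times r$ block of $\pi_{(y_1\,\cdots\,y_t)}$. Then
\[
0=\cI_0\preceq\cI_1\preceq\dots\preceq\cI_k\preceq I,
\]
and $\cI_t$ is known before $gy_t$ is read. Denote its eigenvalues by $\chi_1(\cI_t)\ge\dots\ge\chi_r(\cI_t)$, and the Lebesgue measure of $S$ in $\Q=\mathbb R^4$ by $|S|$.

\begin{lemma}\label{lem:root}
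For every $\beta>0$ there exists $\gamma=\gamma(r,\beta)>0$ with the following property. For all $m$ and $k$, every scheme whose output always satisfies $|S|\le\gamma$ has
\[
\Pr\big(\chi_r(\cI_k)\le\gamma\ \text{ and }\ \cZ(a)\cap S\ne\emptyset\big)\le\beta .
\]
\end{lemma}
\begin{proof}
We prove the statement with $\chi_i$ in place of $\chi_r$, for all $\beta$, by induction on $i=1,\dots,r$. Choose $M$ with $\Pr(\|a\|>M)\le\beta/4$, and put $R=1+rM$. If $\|a\|\le M$, then $\cZ(a)$ lies in the ball $|\zeta|\le R$.

We begin with an estimate used in both cases below. Let $\theta>0$, and let $\xi\in\Q^r$ be a unit vector determined by the values read. We claim that
\begin{equation}\label{eq:move}
\Pr\Big(I-\cI_k\succeq\tfrac12\xi\xi^*,\ \|a\|\le M,\ \text{and }|\xi^*w(\zeta)|\ge\theta\text{ for some }\zeta\in\cZ(a)\cap S\Big)\le\Lambda\gamma,
\end{equation}
where $\Lambda$ depends only on $r,M,\theta$. By (G1), given the values read, $a$ is a known row plus $a'(I-\cI_k)^{1/2}$, with $a'$ standard Gaussian. If $I-\cI_k\succeq\frac12\xi\xi^*$, this law contains an independent summand $2^{-1/2}t'\xi^*$, where $t'$ is a standard Gaussian quaternion. Write $a=a_0+t\xi^*$ with $t=a\xi$. Then $\|a_0\|\le\|a\|$, and $t$ has density at most $1$ given $a_0$ and the values read. A root $\zeta$ as in \eqref{eq:move} forces
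\[
t=\big(\zeta^r-a_0w(\zeta)\big)\big(\xi^*w(\zeta)\big)^{-1}.
\]
The right-hand side is a smooth function of $\zeta$. Its Jacobian is bounded by some $\Lambda(r,M,\theta)$ when $|\zeta|\le R$, $\|a_0\|\le M$ and $|\xi^*w(\zeta)|\ge\theta$. So $t$ must lie in a set of measure at most $\Lambda|S|$, which proves \eqref{eq:move}.

{\bf Case $i=1$.} If $\chi_1(\cI_k)\le\gamma\le1/2$, then $I-\cI_k\succeq\frac12e_1e_1^*$, and $e_1^*w(\zeta)=1$. The statement follows from \eqref{eq:move} with $\xi=e_1$, $\theta=1$ and $\gamma$ small.

{\bf Case $i\geq2$.} Let $\gamma_0$ be the constant for $i-1$ and $\beta/4$. For a unit vector $\xi_0$, put
\[
S(\xi_0)=\{\zeta:\ |\zeta|\le R,\ |\xi_0^*w(\zeta)|\le2\theta\}.
\]
The polynomial $\xi_0^*w(\zeta)$ is not identically zero, so its zero set has measure zero. By compactness of the unit sphere, we can choose $\theta>0$ such that $|S(\xi_0)|\le\gamma_0$ for all $\xi_0$. We take $\gamma<\min(\gamma_0,1/2)$.

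Let $\tau$ be the first $t\le k$ with $\chi_{i-1}(\cI_t)>\gamma_0$. By induction, the event that $\tau$ does not exist and $\cZ(a)\cap S\ne\emptyset$ has probability at most $\beta/4$. If $\tau$ exists, let $Y_0$ be spanned by orthonormal eigenvectors of $\cI_\tau$ for its $r-i+1$ smallest eigenvalues, and pick a unit vector $\xi_0\in Y_0$. Consider the scheme that halts just before reading $gy_\tau$ and outputs $S(\xi_0)$, or outputs the empty set if $\tau$ does not exist. Its final matrix always has $\chi_{i-1}\le\gamma_0$. By induction again, the event that $\tau$ exists and $\cZ(a)\cap S(\xi_0)\ne\emptyset$ has probability at most $\beta/4$.

It remains to consider the event that $\tau$ exists, $\|a\|\le M$, $\chi_i(\cI_k)\le\gamma$, and $|\xi_0^*w(\zeta)|>2\theta$ for all $\zeta\in\cZ(a)$. Let $Y$ be spanned by orthonormal eigenvectors of $\cI_k$ for its $r-i+1$ smallest eigenvalues. Every unit vector $\xi\in Y$ satisfies
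\[
\gamma_0\|\pi_{Y_0}^\perp\xi\|^2\le\xi^*\cI_\tau\xi\le\xi^*\cI_k\xi\le\gamma .
\]
Hence $\pi_{Y_0}$ is injective on $Y$, and so it maps $Y$ onto $Y_0$. Choose the unit vector $\xi\in Y$ whose projection is a positive multiple of $\xi_0$. It is determined by the values read, and $\|\xi-\xi_0\|\le2\sqrt{\gamma/\gamma_0}$. For small $\gamma$, we therefore have $|\xi^*w(\zeta)|\ge\theta$ for all $\zeta\in\cZ(a)$. Moreover, $I-\cI_k\succeq\frac12\pi_Y\succeq\frac12\xi\xi^*$. By \eqref{eq:move}, the probability that this event occurs together with $\cZ(a)\cap S\ne\emptyset$ is at most $\Lambda\gamma\le\beta/4$ for small $\gamma$. Adding the four contributions completes the proof.
\end{proof}

\subsection{The lower bound}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $0<\rho<1$ and $\kappa>1$. There is a constant $C_0$ such that the following holds for all sufficiently small $\delta=\rho^L$. Every randomized algorithm that makes at most
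\[
\frac{r(r+3)}2\,L-C_0\log L
\]
queries fails to be $\delta$-accurate, with probability greater than $1/3$, on some pair of order $r+\lceil L^5\rceil$ in $\cC_{L^2\delta}(r,\rho,\kappa)\subset\cC(r,\rho,\kappa)$.
\end{theorem}
\begin{proof}
Run the algorithm on \eqref{eq:hard}, stopping it after the stated number $q$ of queries, and fix its seed. Given $U$, it is a scheme for $g$ with the columns \eqref{eq:cols}, where $X=X_q$. Let $\cI$ be its final matrix, and let $\gamma=\gamma(r,1/10)$ be the constant of Lemma~\ref{lem:root}.

We first show that $\chi_r(\cI)\le\gamma$ whenever all steps are good. Among the orthogonalized blocks, only $\mathcal Y$ has nonzero entries in the first $r$ rows. Hence
\[
\cI=W(\mathcal Y^*\mathcal Y)^{-1}W,\qquad \mathcal Y^*\mathcal Y=W^2+\sigma^2\tilde Z^*\tilde Z+\sigma^2\tilde F^*\tilde F .
\]
Suppose that $\cI\succeq\gamma I$. Then $\mathcal Y^*\mathcal Y\preceq\gamma^{-1}W^2$, and so
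\[
\vol(\tilde F)\le(\sigma^2\gamma)^{-r/2}\eta^{r(r+1)/2},\qquad \|\tilde Ze_1\|\le(\sigma^2\gamma)^{-1/2}\eta^r .
\]
Since $\tilde Ze_1=\pi_{(X\ F)}^\perp f$, multiplying these bounds gives
\[
\vol\big(\pi_X^\perp(F\ f)\big)=\vol(\tilde F)\,\|\tilde Ze_1\|\le L^{O(1)}\rho^{\,r(r+3)L/2}.
\]
For $C_0$ large, this contradicts Lemma~\ref{lem:vol}.

We next turn the output $\tilde\lambda+\tilde\mu\epsilon$ into a set. Let
\[
S=\{\zeta:\ |\zeta|\le1+rM_0,\ |\operatorname{Re}(\zeta-\tilde\mu/\eta)|\le\theta_0\},
\]
where $\theta_0=\theta_0(r)>0$ is so small that $|S|\le\gamma$ always holds. Suppose that $\mathcal G$ holds and that the output is $\delta$-accurate. By Lemmas~\ref{lem:H} and~\ref{lem:hard}, $\tilde\mu/\eta$ is within $\delta/\eta=1/L$ of an eigenvalue of $C(\omega a)$. By Lemma~\ref{lem:comp}(iii), it is then within $o(1)$ of an eigenvalue of $C(a)$. Similar quaternions have the same real part, so Lemma~\ref{lem:comp}(i) gives $\cZ(a)\cap S\ne\emptyset$.

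By Lemmas~\ref{lem:good} and~\ref{lem:root}, the probability that $\mathcal G$ holds and the output is $\delta$-accurate is at most $1/10+o(1)$. This bound is uniform in the seed, so it also holds after averaging over the seed. An algorithm that succeeded with probability at least $2/3$ on every pair in the subclass would make the same probability at least $\frac23\cdot\frac9{10}$. This completes the proof.
\end{proof}

The proof uses only the real part of $\tilde\mu$, and the hard matrices all have $\lambda=1$. So the bound persists if $\lambda$ is given and only $\operatorname{Re}\mu$ is requested. The order has to grow with $L$, since $n$ queries reveal any matrix of order $n$. In terms of convergence rates, the theorem reads as follows.

\begin{corollary}\label{cor:rate}
There is a constant $C_1$ such that, for all large $k$, every randomized algorithm that uses $k$ products of $\hat A$ with dual quaternion vectors has error greater than
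\[
k^{-C_1}\rho^{\,4k/(r(r+3))},
\]
with probability greater than $1/3$, on some pair in $\cC(r,\rho,\kappa)$. For $r=1$, this pair can be chosen to satisfy Assumption~\ref{as2}, and the bound is $k^{-C_1}\rho^k$.
\end{corollary}
\begin{proof}
Let $\delta$ be the displayed quantity. If $C_1$ is large, then $2k\le\frac12r(r+3)L-C_0\log L$, and Theorem~\ref{thm:lower} applies. For $r=1$, the hard matrices have $n_1=1$.
\end{proof}

Thus the rate $|\lambda_{2s}/\lambda_{1s}|^k$ of \cite[Theorem~3.8]{YQC} is optimal up to polynomial factors, among bounds that are uniform in the order. In particular, no algorithm in our model recovers the Hermitian exponent $2k$. For $r=2,3,4$, the best possible worst-case rates are no better than $\rho^{2k/5}$, $\rho^{2k/9}$ and $\rho^{k/7}$.

\section{A restarted power method}

In this section, we show that the quadratic cost suffices. Algorithm~\ref{alg} runs the power method for $A_s$ a total of $r+1$ times and multiplies by $A_d$ between the runs. Given an estimate $\tilde\lambda$ of $\lambda$, a run of length $K$ computes
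\[
\Phi_Kx=\begin{cases}(A_s^Kx)\,\tilde\lambda^{-K},&\text{if $\tilde\lambda$ is real},\\[2pt]
\big(A_s^{K+1}x-A_s^Kx\,\tilde\lambda^*\big)(\tilde\lambda-\tilde\lambda^*)^{-1}\tilde\lambda^{-K},&\text{otherwise}.\end{cases}
\]

\begin{algorithm}[ht]
\caption{Restarted power method for a dominant eigenvalue under Assumption~\ref{as1}.}\label{alg}
\begin{algorithmic}[1]
\Require queries to $\hat A$, a starting vector $v$ of grade $r$, and lengths $K_0,\dots,K_r$.
\State Estimate $\lambda$ by $\tilde\lambda$ as in Lemma~\ref{lem:std} with $K=K_0$. If $\lambda$ is known, set $\tilde\lambda=\lambda$.
\State $x_0=\Phi_{K_0}v$.
\For{$j=1,\dots,r$}
\State $x_j=\Phi_{K_j}(A_dx_{j-1})$.
\EndFor
\State Find $\tilde p\in\F^{1\times r}$ that minimizes $\|x_r-\sum_{j=1}^rx_{j-1}\tilde p_j\|$.
\State Compute an eigenvalue $\tilde\mu\in\F$ of $C(\tilde p)$.
\Ensure $\tilde\lambda+\tilde\mu\epsilon$.
\end{algorithmic}
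\end{algorithm}

Lines 1 and 2 use the same products, so the algorithm makes at most $\sum_{j=0}^r(K_j+2)$ queries. We first treat the standard part.

\begin{lemma}\label{lem:std}
Let $(\hat A,v)\in\cC(r,\rho,\kappa)$ and let $K$ be large. With $K+2$ queries, one can decide whether $\lambda$ is real and compute $\tilde\lambda=\lambda+O(\rho^K)$, with $\tilde\lambda$ real exactly when $\lambda$ is. For this estimate, $\|\Phi_Kx-\Pi x\|=O(K\rho^K)\|x\|$ for all $x$.
\end{lemma}
\begin{proof}
Let $y=A_s^Kv/\|A_s^Kv\|$. By (a) and (c), $y=y_0+O(\rho^K)$ for a unit vector $y_0$ in the span of the first $n_1$ columns of $P$. If $\lambda$ is real, then $\|A_sy-y\lambda\|=O(\rho^K)$. Otherwise, $\|A_sy_0-y_0t\|\ge\kappa^{-1}|\lambda-t|\ge\kappa^{-2}$ for all real $t$. So the two cases are distinguished by comparing $\min_{t\in\mathbb R}\|A_sy-yt\|$ with $\kappa^{-2}/2$.

In the real case, take the minimizer as $\tilde\lambda$. In the other case, $y$ and $A_sy$ are uniformly independent over $\mathbb R$, and
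\[
A_s^2y-(2\operatorname{Re}\lambda)A_sy+|\lambda|^2y=O(\rho^K).
\]
Real least squares gives $\operatorname{Re}\lambda$ and $|\lambda|^2$ with error $O(\rho^K)$. Since $\operatorname{Im}\lambda\ge\kappa^{-1}$, this determines $\lambda$ with error $O(\rho^K)$.

If $\tilde\lambda=\lambda$, the description of $\Pi$ after \eqref{eq:P} shows that $\Phi_K=\Pi+O(\rho^K)$. Since $\|A_s^K\|\le\kappa|\lambda|^K$, an error $O(\rho^K)$ in $\tilde\lambda$ changes $\Phi_K$ by $O(K\rho^K)$. This completes the proof.
\end{proof}

In particular, the standard part is found with accuracy $\delta$ after $L+O(1)$ queries. The next theorem is the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
With suitable equal lengths $K_j=K=rL+O(\log L)$, Algorithm~\ref{alg} is $\delta$-accurate on every pair in $\cC(r,\rho,\kappa)$. It makes $r(r+1)L+O(\log L)$ queries.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:std} and induction, $x_j=H^ju+O(K\rho^K)$ for $0\le j\le r$. By \eqref{eq:p} and (c), we have $\|p\|=O(1)$ and $\tilde p=p+O(K\rho^K)$. Lemma~\ref{lem:comp}(iii) places $\tilde\mu$ within $O((K\rho^K)^{1/r})$ of an eigenvalue $\mu$ of $C(p)$. Then $\mu$ is an eigenvalue of $H$, and $\lambda+\mu\epsilon$ is an eigenvalue of $\hat A$ by Lemma~\ref{lem:H}. Both errors are at most $\delta$ for some $K=rL+O(\log L)$.
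\end{proof}

On the subclass, the early runs can be shorter than the late ones.

\begin{theorem}\label{thm:exact}
Let $\delta\le\eta\le1$. With $\tilde\lambda=1$ and suitable lengths, Algorithm~\ref{alg} is $\delta$-accurate on every pair in $\cC_\eta(r,\rho,\kappa)$ and makes at most $\frac12r(r+3)L+O(1+\log(\eta/\delta))$ queries. Consequently, the number of queries that is necessary and sufficient on $\cC_{L^2\delta}(r,\rho,\kappa)$ is
\[
\frac{r(r+3)}2\,L\pm O(\log L).
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=\varepsilon_0(\delta/\eta)^r$ for a small constant $\varepsilon_0$. Let $K_j$ be the least integer with $\rho^{K_j}\le\varepsilon\eta^{\min(j+1,r)}$. Since $\sum_{j=0}^r\min(j+1,r)=r(r+3)/2$ and $\eta\geq\delta$, the number of queries is as stated.

Write $x_j=y_j+z_j$ with $y_j=\Pi x_j$. Since $\Pi A_s=\Pi$, we have
\[
\|z_j\|=O(\rho^{K_j}),\qquad y_0=u,\qquad y_j=Hy_{j-1}+\Pi A_dz_{j-1}=Hy_{j-1}+O(\varepsilon\eta^j)\quad(1\le j\le r).
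\]
As $n_1=r$, the vectors $\eta^{-j}H^ju$ with $0\le j<r$ form a basis of $E$. Let $\|\cdot\|_\eta$ be the maximum norm of the coordinates in this basis. By (c), $\|y\|_\eta=O(\|y\|)$ on $E$. Write $p=hW_\eta$, so that $\|h\|\le1$. By \eqref{eq:p}, the vector $\eta^{-r}H^ru$ has coordinates $h_1,\dots,h_r$. Hence $\|Hy\|_\eta\le2\eta\|y\|_\eta$, and induction gives
\[
\|\eta^{-j}y_j-\eta^{-j}H^ju\|_\eta=O(\varepsilon)\qquad(0\le j\le r).
\]
It follows that $y_r=\sum_{j=1}^ry_{j-1}p_j'$ for some $p'=(h+O(\varepsilon))W_\eta$. Therefore
\[
x_r-\sum_{j=1}^rx_{j-1}p'_j=z_r-\sum_{j=1}^rz_{j-1}p'_j=O(\varepsilon\eta^r).
\]
The matrix $(x_0\ \cdots\ x_{r-1})$ is well conditioned, by (c) and $x_j=H^ju+O(\varepsilon)$. Thus $\tilde p=p'+O(\varepsilon\eta^r)=(h+O(\varepsilon))W_\eta$. By Lemma~\ref{lem:comp}(iii), $\tilde\mu/\eta$ is within $O(\varepsilon^{1/r})$ of an eigenvalue of $C(h)$. The error in $\tilde\mu$ is therefore $O(\eta\varepsilon^{1/r})$, which is at most $\delta$ for small $\varepsilon_0$. The last assertion follows by taking $\eta=L^2\delta$ and applying Theorem~\ref{thm:lower}. This completes the proof.
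\end{proof}

\section{Conclusion}

We bounded the worst-case cost of computing one dominant eigenvalue of a non-Hermitian DQM from products with the matrix, when the dominant eigenvalue of the standard part is semisimple. Under the assumption of Yang, Qi and Cui, the rate of the power method cannot be improved uniformly in the order. Their assumption can be weakened to their existence condition, and the cost per digit then grows quadratically with the grade $r$. The leading constant lies between $r(r+3)/2$ and $r(r+1)$. The smaller value is exact for $r=1$, and for the clustered subclass of Theorem~\ref{thm:exact}.

Two questions remain open. The first is the exact constant on the whole class for $r\ge2$, where the position of a cluster is not known in advance. The second is whether the quadratic growth persists when products with $\hat A^*$ are also allowed.

\end{document}
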